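\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Retr}{Retr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\def\St{\mathrm{St}(n,r)}
\def\A{\mathbf{A}}\def\E{\mathbf{E}}\def\G{\mathbf{G}}\def\I{\mathbf{I}}
\def\Q{\mathbf{Q}}\def\U{\mathbf{U}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}
\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\EE{\mathbb{E}}\def\OO{\mathcal{O}}\def\PP{\mathcal{P}}
\newcommand{\step}[1]{\text{\ding{\numexpr#1+171\relax}}}

\title{A Short Convergence Proof for Recursive Gradient\\ Retraction Methods on Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

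\begin{document}
\maketitle

\begin{abstract}
Finite sums of $N$ smooth functions can be optimized on a Stiefel manifold without vector transport and without knowing the smoothness constant. The {\sf RGR-SPIDER} method of Yuan, Sun and Yuan does so with a lagged {\sf AdaGrad-Norm} stepsize. Their main theorem states that $\OO(\varepsilon^{-2})$ iterations and $\OO(N+\sqrt N\varepsilon^{-2})$ component gradients suffice to find an $\varepsilon$-critical point. We give a short, self-contained proof for the same algorithm, with any retraction and any initial stepsize. The error of a retraction along a tangent step $\V$ is at most a constant times $\sqrt{1+\|\V\|^2}-1$. For the steps of this method, that expression equals the relative increase of the reciprocal stepsize. All error terms therefore telescope, and the theorem follows by summing one inequality and completing a square. The resulting constant is explicit and independent of $N$, whereas the constant in the original proof grows faster than any power of $N$. We also derive the complexities $\tilde\OO(\varepsilon^{-3})$ and $\tilde\OO(\varepsilon^{-4})$ of the online variants {\sf RGR-SRM} and {\sf RGR-EMA} in a single calculation.
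\end{abstract}

\section{Introduction}

Principal component analysis, low-rank matrix completion and the training of orthogonal network layers all involve matrices with orthonormal columns. Such matrices form the Stiefel manifold $\St\triangleq\{\X\in\mathbb R^{n\times r}:\X^\top\X=\I_r\}$, where $n\ge r$ \cite{AMS}. We consider the problem
\begin{equation}\label{eq:main}
\min_{\X\in\St} f(\X),\qquad
f(\X)\triangleq
\begin{cases}
\frac1N\sum_{i=1}^N f_i(\X) & \text{(finite-sum)},\\
\EE_\xi[f(\X;\xi)] & \text{(online)},
\end{cases}
\end{equation}
with smooth, possibly nonconvex losses. Yuan, Sun and Yuan \cite{YSY} introduced the recursive gradient retraction ({\sf RGR}) methods for Problem~\eqref{eq:main}. Our subject is the proof of their main result, the complexity of the adaptive method {\sf RGR-SPIDER} \cite[Theorem~1]{YSY}.

$\bullet$ \textbf{Recursive Gradient Estimation}. {\sf SARAH} \cite{SARAH} and {\sf SPIDER} \cite{SPIDER} correct the previous gradient estimate by a sampled gradient difference. Their accumulated mean squared error is controlled by the sum of the squared step lengths, a standard fact that we reprove as Lemma~\ref{lem:spider}. {\sf PAGE} \cite{PAGE} refreshes the estimate at random times. Its analysis uses polarization to keep the true gradient in the descent inequality, and Lemmas~\ref{lem:polar} and~\ref{lem:step} adapt this device to $\St$. {\sf STORM} \cite{STORM} replaces refreshes by momentum. Our online argument is a version of its weighted error recursion, which is also used in \cite{YSY}.

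$\bullet$ \textbf{Stochastic Riemannian Retraction Methods}. Boumal, Absil and Cartis \cite{BAC} obtained global first- and second-order bounds for retractions on compact submanifolds by treating short and long steps separately. Lemma~\ref{lem:retr}(a) is an equivalent form of their bounds and is proved in the same way. Jiang, Ma, So and Zhang \cite{JMSZ} avoided vector transport by forming an {\sf SVRG} estimator in the ambient space. {\sf RGR} applies that construction to recursive estimators.

$\bullet$ \textbf{Adaptive Stepsize}. {\sf AdaGrad-Norm} is analyzed for nonconvex objectives in \cite{WWB}, in lagged form in \cite{LO}, and on manifolds in \cite{BGLZ}. Dividing the descent inequality by the stepsize and summing by parts is an established technique \cite{STORMplus,KLC,YSY}, and we use it too. In Euclidean space, {\sf AdaSpider} \cite{AdaSpider} attains $\tilde\OO(N+\sqrt N\varepsilon^{-2})$ with a stepsize that includes the current estimate, which makes the steps bounded. Yuan combined {\sf SPIDER} with lagged stepsizes in conditional gradient \cite{ALFCG} and proximal \cite{ALFPG} methods. For the latter he obtains $\OO(N+\sqrt N\varepsilon^{-2})$ with a constant independent of $N$. Those stepsizes accumulate scaled displacements of the iterates. In {\sf RGR-SPIDER} the stepsize accumulates tangent estimates, and the diameter of the manifold does not bound the length of a tangent step.

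The only earlier analysis of {\sf RGR-SPIDER} that we know is that of \cite{YSY}. It removes the lag by a worst-case bound $\eta_t/\eta_{t+1}\le\hat\eta$ on consecutive stepsizes and applies two {\sf AdaGrad} summation inequalities. It then sums the descent inequality twice, first to bound $\EE[1/\eta_T]$ and then to bound the gradients. The argument uses eleven lemmas, seven of them quoted from other papers.

$\bullet$ \textbf{Contributions}. \textbf{(i)} We prove \cite[Theorem~1]{YSY} from four elementary lemmas, each proved here in a few lines (Theorem~\ref{thm:spider}). The new step is to match the retraction error with the stepsize rule through identity~\eqref{eq:key}, which holds for steps of every length. Table~\ref{tab:proofs} lists the estimates that become unnecessary. \textbf{(ii)} The proof gives the complexity $\OO(N+\sqrt N\varepsilon^{-2})$ with a constant independent of $N$, which the estimates in \cite{YSY} do not provide (Remark~\ref{rem:const}). \textbf{(iii)} We recover the two remaining theorems of \cite{YSY} together, for every stepsize parameter allowed there (Theorem~\ref{thm:online}).

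\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & {\sf AdaSpider} \cite{AdaSpider} & Proof in \cite{YSY} & This paper\\
\midrule
Worst-case estimator bound enters the rate & yes & yes & no\\
Logarithmic {\sf AdaGrad} summation inequality & yes & yes & no\\
Second, stepsize-weighted variance bound & yes & yes & no\\
Summations of the descent inequality & one & two & one\\
Extra factor in front of $\sqrt N\varepsilon^{-2}$ & polylogarithmic & grows with $N$ & none\\
\bottomrule
\end{tabular}
\caption{Ingredients of three analyses of {\sf SPIDER} with an {\sf AdaGrad-Norm} stepsize. \textbf{Note:} {\sf AdaSpider} is a different, Euclidean algorithm. The last two columns both concern {\sf RGR-SPIDER}.}
\label{tab:proofs}
\end{table}

\section{The {\sf RGR} Methods}\label{sec:methods}

This section records two geometric facts and recalls the methods of \cite{YSY}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm.

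\subsection{Geometric Preliminaries}

A matrix $\V$ is tangent at $\X\in\St$ if $\X^\top\V+\V^\top\X=\mathbf 0$. The linear map
\[
\PP_\X(\G)\triangleq\G-\X\G^\top\X
\]
sends every $\G\in\mathbb R^{n\times r}$ to a tangent matrix. The Riemannian gradient for the canonical metric is $\grad f(\X)\triangleq\PP_\X(\nabla f(\X))$.

\begin{definition}[Retraction \cite{AMS}]
A retraction is a smooth map $(\X,\V)\mapsto\Retr_\X(\V)\in\St$, defined for all $\X\in\St$ and all $\V$ tangent at $\X$, such that $\Retr_\X(\V)=\X+\V+o(\|\V\|)$ as $\V\to\mathbf 0$.
\end{definition}

\begin{lemma}[Retraction error, proof in Appendix~\ref{app:retr}]\label{lem:retr}
For every retraction there is a constant $\kappa>0$ such that, for all $\X\in\St$, all $\V$ tangent at $\X$, and $\Y=\Retr_\X(\V)$,
\[
\textbf{(a)}\ \ \|\Y-\X-\V\|\le\kappa\big(\sqrt{1+\|\V\|^2}-1\big),
\qquad
\textbf{(b)}\ \ \|\Y-\X\|^2\le2\sqrt r\,\|\Y-\X-\V\|.
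\]
\end{lemma}

\begin{lemma}[Polarization, proof in Appendix~\ref{app:polar}]\label{lem:polar}
For all $\X\in\St$ and $\A,\G\in\mathbb R^{n\times r}$,
\[
\langle\A,\PP_\X(\G)\rangle\ge\tfrac14\|\PP_\X(\A)\|^2+\tfrac14\|\PP_\X(\G)\|^2-\|\G-\A\|^2 .
\]
\end{lemma}

\subsection{{\sf RGR-SPIDER} Method}

Each {\sf RGR} method keeps an estimate $\G_t$ of $\nabla f(\X_t)$ and updates
\begin{equation}\label{eq:update}
\Q_t=\PP_{\X_t}(\G_t),\qquad \X_{t+1}=\Retr_{\X_t}(-\eta_t\Q_t).
\end{equation}
Each mini-batch $\xi_t$ is drawn independently of the past, and $\nabla f(\X;\xi_t)$ is the average gradient over it. {\sf RGR-SPIDER} takes a point $\X_0\in\St$, a stepsize $\eta_0=\bar\eta>0$, an epoch length $q\ge1$ and a batch size $b\ge1$. For $t\ge0$ it uses
\begin{align}
\G_t&=\begin{cases}
\nabla f(\X_t), & \text{if $q$ divides $t$},\\
\G_{t-1}+\nabla f(\X_t;\xi_t)-\nabla f(\X_{t-1};\xi_t), & \text{otherwise},
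\end{cases}\nonumber\\
\eta_{t+1}^{-2}&=\eta_t^{-2}+\|\Q_t\|^2.\label{eq:stepsize}
\end{align}
The $b$ indices of $\xi_t$ are sampled uniformly from $\{1,\dots,N\}$, with or without replacement. The output after $T$ iterations is $\X_\tau$, for an independent index $\tau$ uniform on $\{0,\dots,T-1\}$.

\subsection{{\sf RGR-SRM} and {\sf RGR-EMA} Methods}

The online variants take $\theta>0$ and start from $\X_1\in\St$ and $\G_1=\nabla f(\X_1;\xi_1)$. They apply \eqref{eq:update} with $\eta_t=\theta t^{-p}$, $\alpha_t=t^{p-1}$ and, for $t\ge2$,
\begin{align*}
\text{{\sf RGR-SRM} ($p=\tfrac13$):}\quad
&\G_t=\nabla f(\X_t;\xi_t)+(1-\alpha_t)\big(\G_{t-1}-\nabla f(\X_{t-1};\xi_t)\big),\\
\text{{\sf RGR-EMA} ($p=\tfrac12$):}\quad
&\G_t=\alpha_t\nabla f(\X_t;\xi_t)+(1-\alpha_t)\G_{t-1}.
\end{align*}
The batch size is arbitrary, and the output index $\tau$ is uniform on $\{1,\dots,T\}$.

\section{Convergence Analysis for the {\sf RGR} Methods}\label{sec:analysis}

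This section states a one-step bound shared by the three methods, followed by the complexity results.

\subsection{Initial Theoretical Analysis}

We work under the assumptions of \cite{YSY}. The second is needed only in the online setting.

\begin{assumption}\label{ass:smooth}
The gradient of every $f_i$, or of almost every $f(\cdot;\xi)$, is $L$-Lipschitz and has norm at most $C_f$. The same then holds for $f$.
\end{assumption}

\begin{assumption}\label{ass:noise}
For all $\X$, we have $\EE_\xi[\nabla f(\X;\xi)]=\nabla f(\X)$ and $\EE_\xi\|\nabla f(\X;\xi)-\nabla f(\X)\|^2\le\sigma^2$.
\end{assumption}

\begin{definition}[$\varepsilon$-critical point]
The output $\X_\tau$ is $\varepsilon$-critical if $\EE\|\grad f(\X_\tau)\|\le\varepsilon$.
\end{definition}

We denote the gradient norm, estimation error, displacement and retraction error by
\begin{gather*}
g_t\triangleq\|\grad f(\X_t)\|,\qquad \E_t\triangleq\G_t-\nabla f(\X_t),\\
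d_t\triangleq\|\X_{t+1}-\X_t\|,\qquad \rho_t\triangleq\|\X_{t+1}-\X_t+\eta_t\Q_t\|.
\end{gather*}
Since $\St$ has diameter $2\sqrt r$, the gap $F_t\triangleq f(\X_t)-\min_{\St}f$ lies in $[0,D]$, where $D\triangleq2\sqrt r\,C_f$. All expectations below are finite because $\|\G_t\|\le(2t+1)C_f$.

\begin{lemma}[One-step bound, proof in Appendix~\ref{app:step}]\label{lem:step}
Under Assumption~\ref{ass:smooth}, every update \eqref{eq:update} with $\eta_t>0$ satisfies
\[
\tfrac14\eta_t\big(g_t^2+\|\Q_t\|^2\big)\le F_t-F_{t+1}+\eta_t\|\E_t\|^2+C_f\rho_t+\tfrac L2d_t^2 .
\]
\end{lemma}

\subsection{Analysis for {\sf RGR-SPIDER}}

Put $u_t\triangleq1/\eta_t$. The stepsize rule \eqref{eq:stepsize} can be rewritten as
\begin{equation}\label{eq:key}
\sqrt{1+\|\eta_t\Q_t\|^2}-1=\eta_t(u_{t+1}-u_t).
\end{equation}
Lemma~\ref{lem:retr} with $\V=-\eta_t\Q_t$ therefore gives
\begin{equation}\label{eq:tele}
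\frac{d_t^2}{2\sqrt r}\le\rho_t\le\kappa\,\eta_t(u_{t+1}-u_t).
\end{equation}
After division by $\eta_t$, the last two terms in Lemma~\ref{lem:step} thus sum to $\OO(u_T)$. By the next lemma, so do the estimation errors in expectation. The left side gains $\sum_{t<T}\|\Q_t\|^2=u_T^2-u_0^2$, and this quadratic term absorbs the linear ones.

\begin{lemma}[Cumulative {\sf SPIDER} error, proof in Appendix~\ref{app:spider}]\label{lem:spider}
Under Assumption~\ref{ass:smooth}, {\sf RGR-SPIDER} satisfies
\[
\sum_{t=0}^{T-1}\EE\|\E_t\|^2\le\frac{(q-1)L^2}{b}\sum_{t=0}^{T-1}\EE[d_t^2].
\]
\end{lemma}

\begin{theorem}[Complexity of {\sf RGR-SPIDER}, proof in Appendix~\ref{app:main}]\label{thm:spider}
Suppose that Assumption~\ref{ass:smooth} holds. Run {\sf RGR-SPIDER} with any retraction and any $\bar\eta$, $q$ and $b$, and define
\[
B\triangleq D+\kappa\Big(C_f+\sqrt r\,L+2\sqrt r\,\bar\eta L^2\,\frac{q-1}{b}\Big),
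\qquad K\triangleq\bar\eta^{-2}+4B^2 .
\]
Then, for every $T\ge1$,
\begin{equation}\label{eq:energy}
\sum_{t=0}^{T-1}\EE\|\grad f(\X_t)\|^2+\EE\big[(u_T-2B)^2\big]\le K .
\end{equation}
In particular:
\begin{itemize}
\item[\textbf{(a)}] $\EE\|\grad f(\X_\tau)\|\le\sqrt{K/T}$, so $\X_\tau$ is $\varepsilon$-critical for $T=\lceil K\varepsilon^{-2}\rceil$.
\item[\textbf{(b)}] If $b=q=\lceil\sqrt N\rceil$, then $K$ is bounded independently of $N$, and these iterations use at most $N+5\sqrt N\lceil K\varepsilon^{-2}\rceil=\OO(N+\sqrt N\varepsilon^{-2})$ component gradients.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:const}
\textbf{(i)} Parts (a) and (b) give the two parts of \cite[Theorem~1]{YSY}. The constant derived there contains the factor $q\hat\eta^{\,q-1}/b$, where $\hat\eta^2=1+4q\bar\eta^2(C_f^2+4(q-1)L^2r)$. For fixed $\bar\eta$ and $b=q=\lceil\sqrt N\rceil$, this factor grows faster than any power of $N$. Here $q$ and $b$ enter only through $(q-1)/b$. \textbf{(ii)} Letting $T\to\infty$ in \eqref{eq:energy} gives $\EE[\sum_{t\ge0}g_t^2]\le K$. Hence $\grad f(\X_t)\to\mathbf 0$ almost surely and in mean square. \textbf{(iii)} Inequality \eqref{eq:energy} also gives $\EE[1/\eta_T]\le2B+\sqrt K$. A bound of this kind is a separate stage of the proof in \cite{YSY}.
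\end{remark}

\subsection{Analysis for {\sf RGR-SRM} and {\sf RGR-EMA}}

This subsection is not needed for Theorem~\ref{thm:spider}. To compare stepsize conditions with \cite{YSY}, let $\dot k$ and $\ddot k$ be any constants such that, for all $\X$ and all tangent $\V$,
\begin{equation}\label{eq:kk}
\|\Retr_\X(\V)-\X\|\le\dot k\|\V\|,\qquad
\|\Retr_\X(\V)-\X-\V\|\le\tfrac12\ddot k\|\V\|^2 .
\end{equation}
By Lemma~\ref{lem:retr}(a), one valid choice is $\dot k=1+\kappa$ and $\ddot k=\kappa$. Set $\lambda=6$ for {\sf RGR-SRM} and $\lambda=2$ for {\sf RGR-EMA}, and write $\ell_T\triangleq1+\log(T+1)$.

\begin{lemma}[Cumulative momentum error, proof in Appendix~\ref{app:mom}]\label{lem:mom}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, both online methods satisfy
\[
\sum_{t=1}^T\eta_t\EE\|\E_t\|^2\le\lambda\theta\sigma^2\ell_T+2\lambda L^2\dot k^2\theta^2\sum_{t=1}^T\eta_t\EE\|\Q_t\|^2 .
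\]
\end{lemma}

\begin{theorem}[Online complexity, proof in Appendix~\ref{app:online}]\label{thm:online}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold and that
\begin{equation}\label{eq:theta}
\tfrac12(C_f\ddot k+L\dot k^2)\,\theta+2\lambda L^2\dot k^2\theta^2\le\tfrac14 .
\end{equation}
Then, for every $T\ge1$,
\[
\EE\|\grad f(\X_\tau)\|\le2\sqrt{D/\theta+\lambda\sigma^2\ell_T}\;T^{-(1-p)/2}.
\]
The output is therefore $\varepsilon$-critical after $\tilde\OO(\varepsilon^{-3})$ iterations of {\sf RGR-SRM} or $\tilde\OO(\varepsilon^{-4})$ iterations of {\sf RGR-EMA}, where $\tilde\OO$ omits logarithmic factors.
\end{theorem}

\begin{remark}
Theorems~2 and~3 of \cite{YSY} assume \eqref{eq:theta} with strict inequality and with $2\lambda$ replaced by $24\cdot2^{1/3}(1+\delta)$ and $4(1+\delta)$, respectively, for some $\delta>0$. These numbers exceed $12$ and $4$, so Theorem~\ref{thm:online} contains both results.
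\end{remark}

\section{Conclusion}

We gave a short proof of the complexity of {\sf RGR-SPIDER}. Its stepsize rule and the global error of a retraction are governed by the same function $\sqrt{1+s^2}-1$. Consequently, the lag in the stepsize needs no separate treatment, and one summation bounds the gradients and the reciprocal stepsize together, uniformly in $N$. The same one-step bound also yields the rates of {\sf RGR-SRM} and {\sf RGR-EMA}.

\appendix
\section*{Appendix}

Appendix~\ref{app:geom} proves the two geometric lemmas. Appendix~\ref{app:conv} proves the convergence results.

\section{Proofs for Section~\ref{sec:methods}}\label{app:geom}

\subsection{Proof of Lemma~\ref{lem:retr}}\label{app:retr}

\begin{proof}
\textbf{Part (a).} Let $s=\|\V\|$. By compactness, the curves $h\mapsto\Retr_\X(h\U)$, with $\X\in\St$ and $\U$ a unit tangent matrix, have uniformly bounded second derivatives on $[0,1]$. For $s\le1$, Taylor's formula thus gives $\|\Y-\X-\V\|\le Cs^2$, where $C$ depends only on the retraction. For $s\ge1$, we have $\|\Y-\X-\V\|\le2\sqrt r+s\le(2\sqrt r+1)s$. Since
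\[
\sqrt{1+s^2}-1=\frac{s^2}{1+\sqrt{1+s^2}}\ge\frac{s^2}{2+s}\ge\tfrac13\min\{s^2,s\},
\]
we may take $\kappa=3\max\{C,2\sqrt r+1\}$.

\textbf{Part (b).} We have $\|\X\|^2=\|\Y\|^2=r$, and $\langle\X,\V\rangle=0$ because $\X^\top\V$ is skew-symmetric. Hence $\|\Y-\X\|^2=-2\langle\X,\Y-\X-\V\rangle\le2\sqrt r\,\|\Y-\X-\V\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:polar}}\label{app:polar}

\begin{proof}
The map $\G\mapsto\X\G^\top\X$ does not increase norms. It is self-adjoint, since $\tr(\A^\top\X\G^\top\X)$ is symmetric in $\A$ and $\G$. So $\PP=\PP_\X$ is self-adjoint with spectrum in $[0,2]$, which gives $\frac12\|\PP\W\|^2\le\langle\W,\PP\W\rangle\le2\|\W\|^2$ for all $\W$. Apply these bounds to the right side of
\[
2\langle\A,\PP\G\rangle=\langle\A,\PP\A\rangle+\langle\G,\PP\G\rangle-\langle\G-\A,\PP(\G-\A)\rangle.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}\label{app:conv}

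\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Since $\nabla f$ is $L$-Lipschitz and bounded by $C_f$,
\[
F_{t+1}-F_t\le\langle\nabla f(\X_t),\X_{t+1}-\X_t\rangle+\tfrac L2d_t^2
\le-\eta_t\langle\nabla f(\X_t),\Q_t\rangle+C_f\rho_t+\tfrac L2d_t^2 .
\]
Now apply Lemma~\ref{lem:polar} with $\A=\nabla f(\X_t)$ and $\G=\G_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spider}}\label{app:spider}

\begin{proof}
If $q$ divides $t$, then $\E_t=\mathbf 0$. Otherwise, condition on the past, and let $\Z_i$ be $\nabla f_i(\X_t)-\nabla f_i(\X_{t-1})$ minus its average over $i$. Then
\[
\E_t=\E_{t-1}+\frac1b\sum_{i\in\xi_t}\Z_i,\qquad
\sum_{i=1}^N\Z_i=\mathbf 0,\qquad
\frac1N\sum_{i=1}^N\|\Z_i\|^2\le L^2d_{t-1}^2 .
\]
Each sampled term has mean zero. The expected inner product of two different draws is zero with replacement. It is nonpositive without replacement, because $\sum_{i\ne j}\langle\Z_i,\Z_j\rangle=-\sum_i\|\Z_i\|^2$. Therefore
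\[
\EE\|\E_t\|^2\le\EE\|\E_{t-1}\|^2+\tfrac{L^2}{b}\EE[d_{t-1}^2].
\]
Unroll this inequality to the start of the epoch and sum over $t$. Each $\EE[d_j^2]$ occurs at most $q-1$ times.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spider}}\label{app:main}

\begin{proof}
Since $u_t$ is nondecreasing and $0\le F_t\le D$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{t=0}^{T-1}u_t(F_t-F_{t+1})\le u_0F_0+\sum_{t=1}^{T-1}(u_t-u_{t-1})F_t\le Du_T .
\end{equation}
Divide the inequality of Lemma~\ref{lem:step} by $\eta_t$, sum over $0\le t<T$, and take expectations:
\begin{align*}
\tfrac14\EE\Big[\sum_{t<T}g_t^2+u_T^2-u_0^2\Big]
&\overset{\step{1}}{\le}\EE\Big[Du_T+\sum_{t<T}\Big(\frac{C_f\rho_t+\frac L2d_t^2}{\eta_t}+\frac{(q-1)L^2}{b}\,d_t^2\Big)\Big]\\
&\overset{\step{2}}{\le}\EE\Big[Du_T+(B-D)\sum_{t<T}(u_{t+1}-u_t)\Big]\ \le\ B\,\EE[u_T].
\end{align*}
Here step \step{1} uses $\sum_{t<T}\|\Q_t\|^2=u_T^2-u_0^2$, inequality \eqref{eq:abel} and Lemma~\ref{lem:spider}; step \step{2} uses \eqref{eq:tele} and $\eta_t\le\bar\eta$. Since $u_T^2-4Bu_T=(u_T-2B)^2-4B^2$ and $u_0=1/\bar\eta$, this is \eqref{eq:energy}.

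\textbf{Part (a).} By the Cauchy--Schwarz inequality, $(\EE[g_\tau])^2\le\frac1T\sum_{t<T}\EE[g_t^2]\le K/T$.

\textbf{Part (b).} Now $(q-1)/b\le1$, so $K$ is bounded in terms of $C_f$, $L$, $r$, $\kappa$ and $\bar\eta$ alone. Since $\sqrt N\le b=q\le2\sqrt N$, the number of component gradients is at most $N\lceil T/q\rceil+2bT\le N+5\sqrt N\,T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

\begin{proof}
Let $v_t\triangleq\EE\|\E_t\|^2$, so that $v_1\le\sigma^2$. Fix $t\ge1$, and write $\alpha=\alpha_{t+1}$ and $\Z(\X)=\nabla f(\X;\xi_{t+1})-\nabla f(\X)$. The two estimators satisfy
\begin{align*}
\text{{\sf SRM}:}\quad\E_{t+1}&=(1-\alpha)\E_t+\big[\alpha\Z(\X_{t+1})+(1-\alpha)(\Z(\X_{t+1})-\Z(\X_t))\big],\\
\text{{\sf EMA}:}\quad\E_{t+1}&=(1-\alpha)\big(\E_t+\nabla f(\X_t)-\nabla f(\X_{t+1})\big)+\big[\alpha\Z(\X_{t+1})\big].
\end{align*}
Given the past, the terms in square brackets have mean zero. Their second moments are at most $2\alpha^2\sigma^2+2L^2d_t^2$ and $\alpha^2\sigma^2$, respectively. By convexity of $\|\cdot\|^2$, the other {\sf EMA} term has squared norm at most $(1-\alpha)\|\E_t\|^2+L^2d_t^2/\alpha$. Since $p\lambda$ equals $2$ for {\sf SRM} and $1$ for {\sf EMA}, both cases give
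\[
v_{t+1}\le(1-\alpha)v_t+p\lambda\big(\alpha^2\sigma^2+L^2(t+1)^{3p-1}\EE[d_t^2]\big).
\]
Multiply by $(t+1)^{1-2p}$. The coefficient of $v_t$ becomes $\psi(t+1)$, where $\psi(x)\triangleq x^{1-2p}-x^{-p}$ is concave. Thus
\[
\psi(t+1)\le\psi(t)+(1-2p)t^{-2p}+pt^{-p-1}\le t^{1-2p}-pt^{-p}.
\]
Using also $d_t\le\dot k\theta t^{-p}\|\Q_t\|$ and $(t+1)^p\le2t^p$, we obtain
\[
pt^{-p}v_t\le t^{1-2p}v_t-(t+1)^{1-2p}v_{t+1}
+p\lambda\Big(\frac{\sigma^2}{t+1}+2L^2\dot k^2\theta^2t^{-p}\,\EE\|\Q_t\|^2\Big).
\]
Sum over $1\le t\le T$, use $v_1\le p\lambda\sigma^2$, and multiply by $\theta/p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}\label{app:online}

\begin{proof}
By \eqref{eq:kk} and $\eta_t\le\theta$, we have $C_f\rho_t+\frac L2d_t^2\le\frac12(C_f\ddot k+L\dot k^2)\theta\,\eta_t\|\Q_t\|^2$. Sum the inequality of Lemma~\ref{lem:step} over $1\le t\le T$, take expectations, and insert Lemma~\ref{lem:mom}. By \eqref{eq:theta}, the terms in $\|\Q_t\|^2$ on the right are at most those on the left. What remains is
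\[
\tfrac14\sum_{t=1}^T\eta_t\EE[g_t^2]\le D+\lambda\theta\sigma^2\ell_T .
\]
Since $\eta_t\ge\theta T^{-p}$, it follows that $(\EE[g_\tau])^2\le\EE[g_\tau^2]\le4(D/\theta+\lambda\sigma^2\ell_T)\,T^{p-1}$.
\end{proof}

\end{document}
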